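\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{subroutine}{htbp}{los}
\floatname{subroutine}{Subroutine}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Learning Simplices by Sweeping a Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Anderson, Goyal and Rademacher: any $n$-dimensional simplex can be learned in total variation distance, in polynomial time, from uniformly random points. For a complex affine function $b$, the sum of $v/b(v)$ over the unknown vertices $v$ is obtained from the first three moments by solving one linear system. When $b$ is large at all vertices but one, this sum reveals the remaining vertex, and a single sweep of a hyperplane across the simplex reveals them all. The proof needs no isotropic position, no convergence analysis and no eigenvectors. Its tools are Chebyshev's inequality and the stability of the inverse of a diagonal matrix.
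\end{abstract}

\section{Introduction}

Which convex bodies in $\RR^n$ can be reconstructed efficiently from uniformly random points? Some restriction is necessary, because general bodies require $2^{\Omega(\sqrt n)}$ points \cite{GR09}. Frieze, Jerrum and Kannan \cite{FJK} treated parallelepipeds and asked about simplices, and Anderson, Goyal and Rademacher \cite{AGR} gave a polynomial-time algorithm for that case. The first three moments of a simplex determine its vertices, and this is not hard to see. Most of the effort in the known arguments goes into extracting the vertices when the moments are only approximate. In this paper we extract them by evaluating one explicit formula on a grid.

\paragraph{Previous work.}
The algorithm of \cite{AGR} puts the sample in isotropic position and then runs a fixed point iteration on the third moment from many random starting points, in the manner of Nguyen and Regev \cite{NR}. Its analysis uses a covariance estimation theorem for log-concave measures, compares the normalized simplex with an exactly isotropic one, follows the sampling error through the iteration, and ends with a coupon collector argument. The same paper reduces the problem to Independent Component Analysis, for which a rigorous algorithm was later given by Goyal, Vempala and Xiao \cite{GVX}.

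The simplest earlier route that we know, and the closest to ours, is spectral. The barycentric coordinates of a uniform point have a Dirichlet distribution. Anandkumar, Foster, Hsu, Kakade and Liu \cite{AFHKL} showed how to correct the moments of such a distribution so as to obtain, in our case, the sums $\sum v^{\otimes 2}$ and $\sum v^{\otimes 3}$ over the vertices; see also Kohn, Shapiro and Sturmfels \cite{KSS}. One then contracts the third-order tensor with a random vector and solves an eigenvalue problem, either after whitening \cite{AFHKL} or by Jennrich's algorithm \cite{Harshman}. To complete a proof along these lines one needs a perturbation theorem for eigenvectors \cite{GVX,BCMV}, surveyed in \cite[Section 3.1]{Vij}. One also needs an approximate eigensolver with its own analysis, since arithmetic operations and square roots do not yield exact eigenvectors. The robust tensor power method \cite{AGHKT} is an alternative, with an analysis of restarts and deflation.

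Another line of work concerns the statistical side. Najafi et al.\ \cite{Najafi} show that the smallest simplex enclosing $\tilde O(n^2/\eps)$ points has error at most $\eps$, but no efficient way of finding it is known. Nonconvex relaxations of this estimator are studied in \cite{Najafi,LGZ}.

\paragraph{Our results.}
We work in the model of \cite{AGR}, where real numbers are stored exactly and an arithmetic operation, square root or comparison has unit cost. We give a new proof of the main theorem of that paper.

\begin{theorem}\label{thm:main}
Let $S_{INPUT}\subseteq\RR^n$ be any $n$-dimensional simplex and let $\eps,\delta\in(0,1)$. From independent uniform samples of $S_{INPUT}$, Algorithm~\ref{alg:main} computes, with probability at least $1-\delta$, the $n+1$ vertices of a simplex $S$ with $d_{TV}(S,S_{INPUT})\le\eps$. Its sample size and running time are polynomial in $n$, $1/\eps$ and $1/\delta$.
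\end{theorem}

The algorithm uses no randomness besides the sample, and the proof relies on none of the results cited above. We have aimed for a short argument and not for a small polynomial: the sample size is $O(n^{22}\eps^{-3}\delta^{-3})$.

\paragraph{Idea of the algorithm.}
Place the simplex in the hyperplane of $\RR^{n+1}$ where the coordinates sum to $1$, and call its vertices $v_j$. The moments give us $m=\sum_j v_j$, $M=\sum_j v_jv_j^\top$ and $T(b)=\sum_j (b\cdot v_j)\,v_jv_j^\top$. The $v_j$ form a basis, and so
\begin{equation}\label{eq:key}
M\,T(b)^{-1}m=\sum_j\frac{v_j}{b\cdot v_j}
\end{equation}
for every complex vector $b$ for which no denominator vanishes. Take a real linear function whose values $a_j$ at the vertices are far apart. For a real number $t$, choose $b$ so that $b\cdot v_j=1+\ii(a_j-t)$. The real part of \eqref{eq:key} is then
\[
\sum_j\frac{v_j}{1+(a_j-t)^2}.
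\]
As $t$ grows, the hyperplane on which the linear function equals $t$ sweeps across the simplex. The last sum is nearly zero except when the hyperplane passes a vertex, and then it is nearly a multiple of that vertex. One extra sample point $x$ supplies the linear function: the numbers $(M^{-1}x)\cdot v_j$ are the barycentric coordinates of $x$, and after scaling they are likely to be far apart.

\paragraph{Idea of the analysis.}
The algorithm commutes with affine maps, so we may assume that the $v_j$ are the coordinate vectors. Every matrix that it inverts is then close to a diagonal matrix whose diagonal entries have real part $1$. Inversion is stable near such a matrix, however close $t$ is to some $a_j$. Each value of $t$ is treated separately, so errors do not accumulate.

The embedding in $\RR^{n+1}$, the use of affine equivariance and the bound on total variation by nested homothetic copies follow \cite{AGR}. Up to scaling, $M$ and $T$ are the corrected moments of \cite{AFHKL}, and separating the vertices by a random linear function is standard in the spectral method. The sweep amounts to evaluating the resolvent of the matrix that the spectral method would diagonalize. Reading a vector off a resolvent near a pole is an old idea, which underlies inverse iteration \cite{Ipsen} and peak picking in vibration testing \cite{Ewins}, and sums like \eqref{eq:key} are used to solve polynomial systems \cite{Rouillier}. Our contribution is to use \eqref{eq:key} itself as the estimator. This replaces whitening, the eigensolver and eigenvector perturbation theory by one elementary argument, Lemma~\ref{lem:sweep}.

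\paragraph{Organization of the paper.}
Sec.~\ref{sec:prelim} fixes notation and proves two small facts. Sec.~\ref{sec:moments} defines $m$, $M$ and $T$ and bounds their sampling error. Sec.~\ref{sec:sweep} analyzes the sweep for the standard simplex, and Sec.~\ref{sec:general} deduces Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

Put $d=n+1\ge 2$, let $\ones\in\RR^d$ be the all-ones vector, and let $H=\{x\in\RR^d:\ones\cdot x=1\}$. We identify $\RR^n$ with $H$ by appending the coordinate $1-x_1-\dots-x_n$. The \emph{standard simplex} $\Delta\subseteq H$ is the convex hull of the coordinate vectors $e_1,\dots,e_d$. The $n$-dimensional simplices in $H$ are the sets $V\Delta$, where $V$ is an invertible real matrix with $V^\top\ones=\ones$. The columns of $V$ are the vertices.

The total variation distance between two simplices is $d_{TV}=1-\int\min(f,f')$, where $f$ and $f'$ are their uniform densities. A matrix $V$ as above acts on $H$ as an affine bijection, so it takes uniform distributions to uniform distributions and preserves $d_{TV}$.

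For complex vectors, $b\cdot x$ means $\sum_j b_jx_j$, without conjugation. Throughout, $\norm{\cdot}$ is the $\ell_1$ norm on $\CC^d$ or the operator norm it induces, which is the largest $\ell_1$ norm of a column. Points of $\Delta$ have norm $1$.

\begin{lemma}\label{lem:inverse}
If $\norm{D^{-1}}\le1$ and $\norm{B-D}\le\beta\le1/2$, then $B$ is invertible, $\norm{B^{-1}}\le2$ and $\norm{B^{-1}-D^{-1}}\le2\beta$.
\end{lemma}
\begin{proof}
We have $\norm{By}\ge\norm{Dy}-\beta\norm{y}\ge\norm{y}/2$ for all $y$, and $B^{-1}-D^{-1}=B^{-1}(D-B)D^{-1}$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $x$ be uniform in $\Delta$ and let $0<\gamma<1$. With probability at least $1-d^3\gamma/2$, any two coordinates of $x$ differ by at least $\gamma$.
\end{lemma}
\begin{proof}
For $j\ne k$, the homothety $y\mapsto(1-\gamma)y+\gamma e_j$ maps the half of $\Delta$ where $y_j\ge y_k$ onto the part of $\Delta$ where $y_j\ge y_k+\gamma$. Hence $\Pr(\abs{x_j-x_k}<\gamma)=1-(1-\gamma)^n\le n\gamma$. Sum over the $\binom d2$ pairs.
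\end{proof}

\section{Estimating the moments of a simplex}\label{sec:moments}

Write $c_r=d(d+1)\cdots(d+r-1)$. For a bounded random vector $X$ in $H$ and for $b\in\CC^d$, define the scaled moments
\[
m=c_1\E X,\qquad G=c_2\E XX^\top,\qquad K(b)=c_3\E\,(b\cdot X)XX^\top,
\]
and the corrected moments
\begin{equation}\label{eq:def}
M=G-mm^\top,\qquad
T(b)=\tfrac12\bigl(K(b)-(b\cdot m)G-m(Mb)^\top-(Mb)m^\top\bigr).
\end{equation}
Their \emph{empirical} versions are those for which $\E$ is the average over a sample. In either case, replacing $X$ by $VX$ replaces
\begin{equation}\label{eq:transform}
m,\quad M,\quad T(b)\qquad\text{by}\qquad Vm,\quad VMV^\top,\quad V\,T(V^\top b)\,V^\top.
\end{equation}
The map $T$ is linear in $b$, and its entries are given by
\begin{equation}\label{eq:entries}
2\,T(e_l)_{jk}=K(e_l)_{jk}-m_lG_{jk}-m_jM_{kl}-m_kM_{jl}.
\end{equation}

Now let $X$ be uniform in $\Delta$. For a monomial $X^\alpha=\prod_j X_j^{\alpha_j}$ of degree $r$, Dirichlet's formula says that
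\begin{equation}\label{eq:dirichlet}
c_r\E X^\alpha=\alpha_1!\cdots\alpha_d!.
\end{equation}
(The right side is the integral of $y^\alpha e^{-\ones\cdot y}$ over the positive orthant. Substituting $y=sx$, with $s>0$ and $x\in\Delta$, turns this integral into $(d+r-1)!\,\E X^\alpha$ times a constant, and the case $\alpha=0$ determines the constant.) Writing $[\,\cdot\,]$ for an indicator, we get
\[
m_j=1,\qquad G_{jk}=1+[j=k],\qquad K(e_l)_{jk}=1+[j=k]+[k=l]+[j=l]+2[j=k=l].
\]
By \eqref{eq:def} and \eqref{eq:entries}, the standard simplex therefore has $m=\ones$, $M=I$ and $T(b)=\diag(b)$. Together with \eqref{eq:transform}, this gives \eqref{eq:key}.

\begin{lemma}\label{lem:sample}
Let $\theta,\delta\in(0,1)$, and let $m,M,T$ be the empirical versions for $N\ge10^6d^5/(\theta^2\delta)$ independent uniform points of $\Delta$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:close}
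\norm{m-\ones}\le\theta,\qquad \norm{M-I}\le\theta,\qquad
\norm{T(b)-\diag(b)}\le\theta\norm{b}\quad\text{for all }b\in\CC^d.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta=\theta/(12d)$. Each of the at most $2d^3$ entries of $m,G,K(e_1),\dots,K(e_d)$ is an average of $N$ independent copies of some $c_rX^\alpha$ of degree $r\le3$. By \eqref{eq:dirichlet}, this variable has second moment at most $(2r)!\,c_r^2/c_{2r}\le720$. By Chebyshev's inequality, all these entries are within $\eta$ of their expectations, except with probability $1440\,d^3/(N\eta^2)\le\delta/2$.

In that event $\abs{m_j}\le2$ for all $j$, so each entry of $M$ has error at most $\eta+3\eta=4\eta$. The four terms on the right of \eqref{eq:entries} then have errors at most $\eta$, $4\eta$, $9\eta$ and $9\eta$. Thus all entries of $m$, $M$ and $T(e_l)$ have error at most $12\eta=\theta/d$. Summing down a column gives \eqref{eq:close} for $b=e_l$, and linearity gives it for all $b$.
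\end{proof}

\section{Subroutine for finding the vertices in one sweep}\label{sec:sweep}

The subroutine evaluates the real part of \eqref{eq:key} at $R+1$ equally spaced positions of the hyperplane. We analyze it here for the standard simplex.

\begin{subroutine}[H]
\caption{Sweep.}\label{sub:sweep}
\begin{algorithmic}
\State Input: Empirical moments $m,M,T$, a point $x\in H$, and a positive integer $R$.
\State Let $g=M^{-1}x$.
\For{$t=0,1,\dots,R$}
\State Let $b_t=\ones+\ii(Rg-t\ones)$ and $w_t=\re\bigl(M\,T(b_t)^{-1}m\bigr)$.
\State Mark $t$ if $\ones\cdot w_t\ge1/2$.
\EndFor
\State For the first $t$ of each maximal run of consecutive marked integers, output $w_t/(\ones\cdot w_t)$.
\end{algorithmic}
\end{subroutine}

\begin{lemma}\label{lem:sweep}
Let $0<\rho\le1/6$. Suppose that \eqref{eq:close} holds with $\theta=\rho/(20Rd^2)$, that $x\in\Delta$, and that any two of the numbers $a_j=Rx_j$ differ by at least $\sqrt{8d/\rho}$. Then Subroutine~\ref{sub:sweep} outputs exactly $d$ points of $H$, and they can be numbered $u_1,\dots,u_d$ so that $\norm{u_j-e_j}\le4\rho$ for all $j$.
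\end{lemma}
\begin{proof}
Lemma~\ref{lem:inverse}, applied to $M$ and $I$, gives $\norm{g}\le2$ and $\norm{g-x}\le2\theta$. Fix $t$ and let $B=T(b_t)$. Let $D$ be the diagonal matrix with entries $1+\ii(a_k-t)$, so that $\norm{D^{-1}}\le1$. Since $\norm{b_t}\le d+2R+Rd\le3Rd$, we have
\[
\norm{B-D}\le\theta\norm{b_t}+R\norm{g-x}\le4Rd\,\theta\le1/2.
\]
So Lemma~\ref{lem:inverse} applies to $B$ and $D$ as well, and
\begin{align*}
\norm{MB^{-1}m-D^{-1}\ones}
&\le\norm{MB^{-1}(m-\ones)}+\norm{(M-I)B^{-1}\ones}+\norm{(B^{-1}-D^{-1})\ones}\\
&\le4\theta+2d\,\theta+8Rd^2\theta\;\le\;10Rd^2\theta\;=\;\rho/2.
\end{align*}
The $k$th coordinate of $D^{-1}\ones$ has real part $1/(1+(a_k-t)^2)$. Choose $j$ so that $a_j$ is nearest to $t$. Every other $a_k$ is at distance at least $\sqrt{2d/\rho}$ from $t$, so the real parts with $k\ne j$ sum to at most $\rho/2$. Therefore
\begin{equation}\label{eq:peak}
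w_t=\frac{e_j}{1+(a_j-t)^2}+z_t,\qquad\norm{z_t}\le\rho.
\end{equation}

By \eqref{eq:peak}, $t$ is marked if $\abs{a_j-t}\le1/2$, because $\frac45-\frac16>\frac12$. It is not marked if $\abs{a_j-t}\ge3/2$, because $\frac4{13}+\frac16<\frac12$. For each $j$, let $t_j\in\{0,\dots,R\}$ be an integer nearest to $a_j$. Then every $t_j$ is marked, and every marked integer is within $1$ of some $t_j$. The $a_j$ are more than $9$ apart, so there are exactly $d$ runs, one around each $t_j$.

Finally, let $t$ belong to the run around $t_j$ and put $s=\ones\cdot w_t\ge1/2$. By \eqref{eq:peak}, the vector $w_t-se_j=z_t-(\ones\cdot z_t)e_j$ has norm at most $2\rho$. Hence $\norm{w_t/s-e_j}\le4\rho$.
\end{proof}

\section{Learning arbitrary simplices}\label{sec:general}

A general simplex needs no preprocessing: we pass its empirical moments directly to the subroutine. If a matrix to be inverted is singular, the algorithm stops and reports failure.

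\begin{algorithm}[H]
\caption{Learning a simplex by a sweep.}\label{alg:main}
\begin{algorithmic}
\State Input: $\eps,\delta\in(0,1)$ and access to uniform samples from a simplex $S_{INPUT}\subseteq H$.
\State Set
\[
\rho=\frac{\eps}{12d^2},\qquad
R=\Bigl\lceil\frac{d^3}{\delta}\sqrt{8d/\rho}\,\Bigr\rceil,\qquad
\theta=\frac{\rho}{20Rd^2},\qquad
N=\Bigl\lceil\frac{10^6d^5}{\theta^2\delta}\Bigr\rceil.
\]
\State Draw $N$ samples and compute their empirical $m,M,T$. Draw one more sample $x$.
\State Return the points that Subroutine~\ref{sub:sweep} outputs on input $m,M,T,x,R$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Computing the moments takes $O(Nd^3)$ operations. The sweep takes $O(Rd^3)$ operations by Gaussian elimination, with complex numbers stored as pairs of reals. Here $R=O(d^{9/2}\eps^{-1/2}\delta^{-1})$ and $N=O(d^{22}\eps^{-3}\delta^{-3})$, and the two ceilings can be found by counting. So the running time is polynomial.

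Write $S_{INPUT}=V\Delta$. The samples are the images under $V$ of independent uniform points of $\Delta$. Compare the run on these points of $\Delta$ with the run on their images. By \eqref{eq:transform} and $V^\top\ones=\ones$, passing to the images replaces
\[
g,\quad b_t,\quad T(b_t),\quad w_t\qquad\text{by}\qquad
V^{-\top}g,\quad V^{-\top}b_t,\quad V\,T(b_t)\,V^\top,\quad Vw_t,
\]
and it leaves $\ones\cdot w_t$ unchanged. Thus the same integers are marked, and each output is multiplied by $V$. Since $V$ preserves $d_{TV}$, we may assume that $S_{INPUT}=\Delta$.

By Lemma~\ref{lem:sample}, and by Lemma~\ref{lem:gap} with $\gamma=\delta/d^3$, the hypotheses of Lemma~\ref{lem:sweep} hold with probability at least $1-\delta$. In that event the output consists of points $u_1,\dots,u_d\in H$ with $\norm{u_j-e_j}\le4\rho=\eps/(3d^2)$. By Lemma~\ref{lem:tv} below, they are the vertices of a simplex $S$ with $d_{TV}(S,\Delta)\le\eps$.
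\end{proof}

\begin{lemma}\label{lem:tv}
Let $u_1,\dots,u_d\in H$ satisfy $\norm{u_j-e_j}\le\sigma<1/(2d)$ for all $j$. Then they are the vertices of a simplex $S$ with $d_{TV}(S,\Delta)\le3d^2\sigma$.
\end{lemma}
\begin{proof}
The matrix $U$ with columns $u_j$ satisfies $\norm{U-I}\le\sigma$. By Lemma~\ref{lem:inverse} it is invertible, so $S=U\Delta$ is a simplex, and $\norm{U^{-1}-I}\le2\sigma$. For $c<1/d$ let
\[
\Delta_c=\{y\in H: y_j\ge c\text{ for all }j\}=c\ones+(1-dc)\Delta.
\]
The maps $U$ and $U^{-1}$ preserve $H$, and they change each coordinate of a point of $\Delta$ by at most $\sigma$ and $2\sigma$, respectively. Hence $U\Delta\subseteq\Delta_{-\sigma}$ and $U^{-1}\Delta_{2\sigma}\subseteq\Delta$. So both $S$ and $\Delta$ contain $\Delta_{2\sigma}$ and lie in $\Delta_{-\sigma}$. Both uniform densities are then at least $1/\vol\Delta_{-\sigma}$ on $\Delta_{2\sigma}$, which gives
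\[
d_{TV}(S,\Delta)\le1-\frac{\vol\Delta_{2\sigma}}{\vol\Delta_{-\sigma}}
=1-\Bigl(\frac{1-2d\sigma}{1+d\sigma}\Bigr)^n\le3nd\sigma.\qedhere
\]
\end{proof}

\section{Conclusion}

The vertices of a simplex can be read off a single rational curve built from its first three moments, and the stability of this curve under sampling reduces to that of a matrix inverse. Two questions remain. Can a sweep, perhaps followed by a step that fits the facets to the sample, approach the $\tilde O(n^2/\eps)$ sample size of \cite{Najafi} in polynomial time? And is there a substitute for \eqref{eq:key}, which depends on the vertices being a basis, for polytopes with more than $n+1$ vertices?

\end{document}
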